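# A square law for early rejection ABC: the exact worst-case error of quantile screening in convex Gaussian models

Claude

*Autonomous unpublished manuscript*

## Abstract

The early rejection sampler (ejMCMC) of Cao, Wang and Zhou accelerates approximate Bayesian computation (ABC) by screening parameters with a lower $a$-quantile of the discrepancy. Its error is known to vanish as $a\to0$. We determine how far this guarantee can be improved when the prior is log-concave and the discrepancy is jointly convex in the parameter and a Gaussian simulation input. For the usual ABC kernels, we find the exact worst-case $L_1$ error in terms of $a$ and the acceptance rate $\rho$ of the chain. The bound does not depend on the dimension, the tolerance or the proposal. It has a transition at $a=\rho^2$: if $a=\rho^k$ and $\rho\to0$, the worst-case total variation error tends to $1$, $1/2$ or $0$ according as $k<2$, $k=2$ or $k>2$. The Gaussian location model attains the bound as its dimension grows. Over the same class, the worst-case simulation cost per relaxation time at fixed accuracy is $\rho^{-2+o(1)}$, even with the best discrepancy model and proposal. Examples show that neither Gaussian noise nor convexity can simply be dropped.

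## 1 Introduction

ABC replaces likelihood evaluations by comparisons between synthetic and observed data. When simulation is expensive, it is attractive to discard unpromising parameters without simulating. This removes some posterior mass, and the sampler never visits the discarded region. A user therefore needs to bound the loss from quantities that can be observed.

Marjoram et al. (2003) introduced ABC-MCMC. Picchini (2014) saved simulations by checking the prior and proposal terms first. Wilkinson (2014) ruled out parameter regions with a Gaussian process (GP), and Gutmann and Corander (2016) fitted a GP to the discrepancy. Cao, Wang and Zhou (2024) combined early rejection with a GP prediction of the lower $a$-quantile of the discrepancy, and chose $a=0.05$ experimentally. Their Proposition 2(i) states that the $L_1$ error vanishes as $a\to0$.

Cao, Wang and Zhou (2026) bounded the error of a related filter in terms of the posterior mass it removes, which must then be estimated. Bobkov and Madiman (2011) controlled the mass of low-density regions of a log-concave law, with bounds that depend on the dimension. Lee and Łatuszyński (2014) showed that states with small hit probability can destroy the spectral gap of ABC-MCMC. Paouris and Valettas (2018) and Chen (2023) bounded lower tails of convex functions of Gaussian vectors, and Huang, Tang and Wang (2026) found the sharp mean–variance bound. These tail inequalities concern a single parameter value and do not control the posterior mass lost.

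In this article, we show that the acceptance rate controls the loss in convex Gaussian models, and we identify the optimal bound (Theorem 1). The proof turns the model into a one-dimensional log-concave function and solves an extremal problem for that function. When the acceptance rate is small, a uniform guarantee requires a level below its square (Corollary 1). We also give an example in which no other discrepancy model or proposal avoids the resulting cost (Theorem 2). To our knowledge, these results are new.

Section 2 recalls the algorithm, Section 3 states the bounds, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 Early rejection ABC methods

### 2.1 Basics of ejMCMC

Let $\pi$ be a prior density on $\mathbb R^p$. Let $\Delta(\theta,\omega)\ge0$ be the discrepancy between the observations and the data simulated at $\theta$ from a random input $\omega$. We write the kernel as
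$$K_\varepsilon(x)=\mathbb P(\varepsilon R\ge x)$$
for a positive random variable $R$. The uniform kernel corresponds to $R\equiv1$. Given a measurable discrepancy model $h$, put
$$W_\theta=\min\{K_\varepsilon(\Delta(\theta,\omega)),\,K_\varepsilon(h(\theta))\}.$$

The ejMCMC chain proposes $\theta^*$ from a density $q(\cdot\mid\theta)$, together with a fresh input. It accepts when a uniform variable falls below
$$\frac{\pi(\theta^*)q(\theta\mid\theta^*)W_{\theta^*}}{\pi(\theta)q(\theta^*\mid\theta)W_\theta}.$$
The simulator is run only if this test is passed with $W_{\theta^*}$ replaced by its upper bound $K_\varepsilon(h(\theta^*))$. The invariant marginal is
$$\hat\pi_\varepsilon(\theta)=\frac{\pi(\theta)\,\mathbb EW_\theta}{Z_h},\qquad Z_h=\int\pi(\theta)\,\mathbb EW_\theta\,d\theta,$$
defined when $Z_h>0$. The choice $h=0$ gives the unscreened chain and the ABC posterior $\pi_\varepsilon$.

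Following Proposition 2(i) of Cao et al. (2024), we say that $h$ **has level $a$** if
$$\mathbb P\{\Delta(\theta,\omega)<h(\theta)\}\le a\quad\text{for $\pi$-almost every }\theta.$$
The largest such function is the quantile $Q_a(\theta)=\inf\{r:\mathbb P(\Delta(\theta,\omega)\le r)>a\}$.

### 2.2 Accuracy, acceptance and cost

The fraction of posterior mass removed is $\mathrm{Loss}(h)=1-Z_h/Z_0$. Since $\pi_\varepsilon\ge\{1-\mathrm{Loss}(h)\}\hat\pi_\varepsilon$,
$$D_{L_1}:=\int|\hat\pi_\varepsilon-\pi_\varepsilon|\le2\,\mathrm{Loss}(h),$$
with equality for the uniform kernel.

Let $W'_\theta$ be an independent copy of $W_\theta$, and define
$$A(h)=Z_h^{-1}\int\pi(\theta)\,\mathbb E\min(W_\theta,W'_\theta)\,d\theta.$$
This is the stationary acceptance rate when $\theta$ is held fixed and only the data are redrawn.

**Proposition 1.** *For every proposal density, the stationary acceptance rate of ejMCMC is at most $A(h)$. It tends to $A(h)$ for Gaussian random walks with vanishing step size.*

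Thus $A(h)$ can be estimated by resimulating at states of the chain, or bounded below by the ordinary acceptance rate.

Finally, $\mathrm{Cost}(h,q)$ is the stationary number of simulations per iteration divided by the right spectral gap. It is infinite if the gap is zero. Within a factor of two, it is the number of simulations per effective sample for the least favourable test function. Only simulator calls are counted.

## 3 Limits of early rejection based on quantile models

### 3.1 Worst-case properties of ejMCMC

**Assumption 1.** The input $\omega$ is a standard Gaussian vector, and $\Delta$ is jointly convex in $(\theta,\omega)$.

**Assumption 2.** The prior density is log-concave.

**Assumption 3.** Either $R\equiv1$ or $R$ has a log-concave density.

*Remark.* Assumption 1 holds for any norm applied to the difference between simulated and observed summaries in a linear Gaussian model. Such models are the usual large-sample approximation in ABC (Frazier et al., 2018). Assumption 3 covers the uniform and Gaussian kernels, and all kernels $(1-|x|^j)_+^k$ with $j,k\ge1$. The latter include the triangle, Epanechnikov, biweight, triweight and tricube kernels.

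Let $N$ be standard normal with distribution function $\Phi$. Write $z_x=\Phi^{-1}(1-x)$ and $u=z_a$. For a nonnegative nondecreasing function $V$, set $\bar V(t)=V(\min(t,u))$ and
$$\mathsf r(V)=\frac{\mathbb E[2\Phi(-N)\bar V(N)]}{\mathbb E\bar V(N)},\qquad
\mathsf b(V)=1-\frac{\mathbb E\bar V(N)}{\mathbb EV(N)},\qquad
\mathsf c(V)=\frac{V(u)}{\mathbb E\bar V(N)}.$$
These will represent acceptance, loss and cost. For $\lambda>0$, define
$$U_\lambda(t)=\{1+\lambda(t-u)/n\}_+^n\quad(n<\infty),\qquad U_\lambda(t)=e^{\lambda(t-u)}\quad(n=\infty).$$
The map $\lambda\mapsto\mathsf r(U_\lambda)$ decreases continuously and strictly from $1$ to $a$ (Appendix A.2). For $a<\rho<1$, let $\lambda$ solve $\mathsf r(U_\lambda)=\rho$, and put
$$B_n(a,\rho)=\mathsf b(U_\lambda),\qquad C_n(a,\rho)=\mathsf c(U_\lambda).$$
For $\rho\le a$, put $B_n(a,\rho)=1$. When $n=\infty$, direct integration gives
$$\mathsf b(U_\lambda)=\Phi(\lambda-u)-ae^{\lambda u-\lambda^2/2},\qquad
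\mathsf c(U_\lambda)=\frac{e^{\lambda u-\lambda^2/2}}{1-\mathsf b(U_\lambda)}.\tag{1}$$

**Theorem 1.** *Let Assumptions 1–3 hold and take $n=\infty$. If the kernel is uniform and the prior is uniform on a convex body, one may instead take $n=p$. Let $0<a<\rho<1$, and suppose that $A(h_0)\ge\rho$ for some $h_0$ of level $a$.*

*(i) Every $h$ of level $a$ satisfies*
$$D_{L_1}\le2\,\mathrm{Loss}(h)\le2B_n(a,\rho).$$

*(ii) With the independent proposal $q\propto\pi K_\varepsilon(Q_a)$, we have $\mathrm{Cost}(Q_a,q)\le C_n(a,\rho)\le1/a$.*

*(iii) The bound in (i) is optimal. For all $a,\rho\in(0,1)$, including $\rho\le a$, the supremum of $D_{L_1}$ over models, tolerances and level-$a$ functions with $A(h)>\rho$ equals $2B_n(a,\rho)$. For $n=\infty$, this holds for each kernel in Assumption 3, already with $p=1$. For $n=p$, it holds in each dimension.*

By Proposition 1, $\rho$ may be the stationary acceptance rate of the screened chain itself. Since $h_0=0$ has every level, it may also be that of an unscreened pilot chain. Numerical evaluation at $a=0.05$ gives the following approximate values.

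| $\rho$ | 0.60 | 0.38 | 0.20 | 0.10 |
|---|---|---|---|---|
| $B_\infty(0.05,\rho)$ | 0.07 | 0.25 | 0.71 | above 0.99 |

Low dimension helps when the prior and kernel are uniform. For example, $B_2(0.05,0.38)\approx0.07$.

### 3.2 Selection of the quantile level

**Corollary 1 (square law).**

*(i) For $\delta,\rho\in(0,1)$, we have $B_\infty(a,\rho)\le\delta$ whenever*
$$z_a\ge z_\delta+\sqrt2\,z_{(1-\delta)\rho/2}.\tag{2}$$

*(ii) As $\rho\to0$, uniformly in $a\in(0,1)$,*
$$B_\infty(a,\rho)=\Phi\Big(2\sqrt{\log(1/\rho)}-\sqrt{2\log(1/a)}\Big)+o(1).$$
*In particular, $B_\infty(\rho^k,\rho)$ tends to $1$ if $0<k<2$, to $1/2$ if $k=2$, and to $0$ if $k>2$.*

*(iii) For fixed $\rho$, as $a\to0$,*
$$B_\infty(a,\rho)=a\exp\Big\{(2z_{\rho/2}+o(1))\sqrt{\log(1/a)}\Big\}.$$

Part (i) is a tuning rule that is valid in every dimension. Part (iii) gives the optimal rate in Proposition 2(i) of Cao et al. (2024) over our class. In particular, the worst-case error is not $O(a)$.

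### 3.3 A Gaussian process discrepancy model

A GP predicts a quantile from a mean and a standard deviation. Consider the idealised prediction
$$h(\theta)=m(\theta)-z\,s(\theta),\qquad z>0,\tag{3}$$
where $m$ and $s$ are the exact mean and standard deviation of $\Delta(\theta,\omega)$, assumed finite. The discrepancy need not be normal, so the actual level can exceed $\Phi(-z)$. Let $v$ be the unique solution of
$$\tau(v):=\frac{\mathbb E(N+v)_+}{\operatorname{sd}\{(N+v)_+\}}=z.$$

**Corollary 2.** *Under Assumption 1, the function (3) has level $\Phi(-v)$. Over either class of models in Theorem 1, its worst-case $L_1$ error subject to $A(h)>\rho$ is exactly $2B_n(\Phi(-v),\rho)$.*

The first sentence is not new. The sharp mean–variance lower-tail bound is due to Huang et al. (2026), and Rychlik (2002) gives related one-dimensional bounds. We include a short derivation of the form we use.

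A nominal level of $0.05$ gives $\Phi(-v)\approx0.063$. In this class, the normal approximation therefore changes the level only slightly. The large errors in the table occur even with exact quantiles.

## 4 Examples

### 4.1 A Gaussian location model

Fix $\lambda>0$. Let $\Delta(\theta,\omega)=\|\theta+\omega\|_2$, with $\omega$ standard Gaussian in $\mathbb R^p$. Use the uniform kernel with $\varepsilon=p/\lambda$, and the uniform prior on the centred ball of radius $2\varepsilon$. This scaling keeps the acceptance rate away from $0$ and $1$.

**Theorem 2.** *Fix $a\in(0,1)$ and take $n=\infty$. The following limits hold as $p\to\infty$.*

*(i) $A(0)\to2\Phi(-\lambda/\sqrt2)$. For fixed $\sigma>0$, the acceptance rate of the unscreened chain with proposal $\mathcal N(\theta,\sigma^2I)$ tends to $2\Phi(-\lambda\sqrt{2+\sigma^2}/2)$.*

*(ii) $A(Q_a)\to\rho:=\mathsf r(U_\lambda)$ and $\mathrm{Loss}(Q_a)\to B_\infty(a,\rho)$.*

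*(iii) The infimum of $\mathrm{Cost}(h,q)$, over all proposal densities $q$ and all measurable $h$ with $\mathrm{Loss}(h)\le\mathrm{Loss}(Q_a)$, tends to $C_\infty(a,\rho)$.*

This model thus attains both dimension-free bounds of Theorem 1. The square law does not depend on using very small steps. The customary random walk scaling here is $\sigma=2.38/\lambda$, and for large $\lambda$ it gives about half the limiting value of $A(0)$. The limit in (i) has the same form as the pseudo-marginal acceptance rate of Sherlock et al. (2015).

**Corollary 3.** *Fix $\delta\in(0,1)$. As $\rho\to0$,*
$$\sup_{\text{models}}\ \inf_{(h,q):\,D_{L_1}\le2\delta}\mathrm{Cost}(h,q)=\rho^{-2+o(1)},$$
*where the supremum is over models of all dimensions that satisfy Assumptions 1–3 and $A(0)\ge\rho$.*

An acceptance rate $\rho$ suggests a cost of about $1/\rho$ simulations per draw. In the worst case the exponent is two, however well $h$ is trained.

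### 4.2 A model with exponential noise

Log-concavity of the noise is not enough for Theorem 1. Let $\omega$ be standard exponential and $\Delta=(1+\theta-\omega)_+$. Take the uniform kernel with $\varepsilon=1$, and $\pi(\theta)\propto e^\theta\mathbb I(\theta\le M)$ with $M>\log(1/a)$.

The hit probability is $\min(1,e^{-\theta})$, so $Q_a$ retains $\theta\le\log(1/a)$. Integration gives
$$A(Q_a)=\frac{2-a}{1+\log(1/a)},\qquad \mathrm{Loss}(Q_a)=1-\frac{1+\log(1/a)}{1+M}.$$
At $a=0.05$ we have $A(Q_a)>0.48$, yet the loss tends to one as $M\to\infty$.

### 4.3 Nonlinear simulators

Convexity cannot be dropped either. Take a uniform prior and kernel, scalar Gaussian $\omega$, and $\Delta=(\psi(\theta)+\omega)_+$. Let $\psi=-M$ on a set of prior mass $\eta$, and $\psi=\varepsilon+u+1$ elsewhere. For large $M$, the function $Q_a$ retains exactly the first set. Both $A(Q_a)$ and $\mathrm{Loss}(Q_a)$ tend to one as $M\to\infty$ and $\eta\to0$.

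A different observable still controls the loss. Let $F$ be the prior predictive distribution function of the discrepancy.

**Proposition 2.** *Suppose that the kernel is uniform, $\omega$ is standard Gaussian, and $\Delta(\theta,\cdot)$ is $\ell$-Lipschitz for every $\theta$. For any prior, any $h$ of level $a$ and any $s>0$,*
$$\mathrm{Loss}(h)\le\frac{F(\varepsilon+\ell s)/F(\varepsilon)-1}{\Phi(s-u)/a-1}.$$

This covers root mean squared error with additive Gaussian noise, as in the ordinary differential equation example of Cao et al. (2024). A pilot ABC-SMC run can estimate the ratio in the numerator.

## 5 Conclusion

For convex Gaussian models with log-concave priors, we have found the best error bound for ejMCMC that depends only on the quantile level and the acceptance rate. For small $\rho$, the level must lie below $\rho^2$, and the best achievable worst-case cost is $\rho^{-2+o(1)}$.

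These are worst-case statements, and particular models can behave much better. Errors are measured from the ABC posterior at the same tolerance. We have not analysed the estimation of $h$, so a fitted GP is covered only through its actual level. The differential equation examples of Cao et al. (2024) are nonlinear, and we do not claim that they satisfy Assumption 1.

## Appendix: Proofs

Let $\gamma$ be standard Gaussian measure. For nonempty convex sets $G_0,G_1$ and $s\in[0,1]$, write $G_s=(1-s)G_0+sG_1$. We use four classical inequalities.

- **Ehrhard (1983).** If $\gamma(G_i)\ge\Phi(x_i)$ for $i=0,1$, then $\gamma(G_s)\ge\Phi((1-s)x_0+sx_1)$.
- **Prékopa (1973).** If $\nu$ has a log-concave density, then $\nu(G_s)\ge\nu(G_0)^{1-s}\nu(G_1)^s$.
- **Brunn–Minkowski.** In $\mathbb R^p$, $\operatorname{vol}(G_s)^{1/p}\ge(1-s)\operatorname{vol}(G_0)^{1/p}+s\operatorname{vol}(G_1)^{1/p}$.
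- **Gaussian isoperimetry (Borell, 1975).** The closed $r$-neighbourhood of a Borel set of Gaussian measure $\Phi(x)$ has measure at least $\Phi(x+r)$.

### A.1 Proof of Proposition 1

The stationary acceptance rate is
$$Z_h^{-1}\iint\mathbb E\min\{\pi(\theta)q(\theta'\mid\theta)W_\theta,\ \pi(\theta')q(\theta\mid\theta')W'_{\theta'}\}\,d\theta\,d\theta'.$$
For independent nonnegative $X,Y$, with independent copies $X',Y'$,
$$\mathbb E\min(X,Y)=\int_0^\infty\mathbb P(X>s)\mathbb P(Y>s)\,ds\le\tfrac12\mathbb E\min(X,X')+\tfrac12\mathbb E\min(Y,Y').$$
Applying this inside the double integral and integrating out $q$ gives the bound $A(h)$.

For a random walk with symmetric increment density $q$, the rate equals
$$Z_h^{-1}\iiint q(\theta'-\theta)H(\theta,s)H(\theta',s)\,d\theta\,d\theta'\,ds,\qquad H(\theta,s)=\mathbb P(\pi(\theta)W_\theta>s).$$
The function $H$ is bounded and integrable on $\mathbb R^p\times(0,\infty)$, hence square integrable. Translations are continuous in $L^2$, so the rate tends to $\|H\|_2^2/Z_h=A(h)$ as the step size vanishes. ∎

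### A.2 A comparison lemma

Call $V$ *$n$-concave* if $V^{1/n}$ is concave on $\{V>0\}$, reading $\log V$ for $V^{1/n}$ when $n=\infty$. The sign-change method below is classical; see Karlin, Proschan and Barlow (1961). Expectations of functions of $t$ are taken at $t=N$.

**Lemma 1.** *Let $V\ge0$ be nondecreasing and $n$-concave, with $V(u)=1$, and let $U=U_\lambda$. If $\mathsf r(V)\ge\mathsf r(U)$, then $\mathbb E\bar V\ge\mathbb E\bar U$, and $V\le U$ on $(u,\infty)$. Consequently $\mathsf b(V)\le\mathsf b(U)$ and $\mathsf c(V)\le\mathsf c(U)$.*

*Proof.* Suppose that $c=\mathbb E\bar V/\mathbb E\bar U<1$, and put $D=\bar V-c\bar U$. Then $\mathbb ED=0$, and $D=1-c>0$ on $[u,\infty)$.

The set $\{t:V(t)>0,\ V(t)\ge cU(t)\}$ is where a concave function is at least an affine one. It is therefore an interval, and it contains $u$. Let $t_0$ be its left endpoint. Then $D\ge0$ on $(t_0,\infty)$ and $D\le0$ on $(-\infty,t_0)$. Since $\mathbb ED=0$, the point $t_0$ is finite.

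The function $w(t)=2\Phi(-t)-\mathsf r(U)$ is strictly decreasing, and $\mathbb E[\bar Uw]=0$. Hence
$$\mathbb E[\bar Vw]=\mathbb E[Dw]=\mathbb E[D\,(w-w(t_0))]<0.$$
This says that $\mathsf r(V)<\mathsf r(U)$, a contradiction. Thus $\mathbb E\bar V\ge\mathbb E\bar U$.

Next suppose that $V(t_1)>U(t_1)$ for some $t_1>u$. On $\{V>0\}$, consider the concave function $V^{1/n}-1-\lambda(t-u)/n$, or $\log V-\lambda(t-u)$ if $n=\infty$. It vanishes at $u$ and is positive at $t_1$, so it is negative to the left of $u$. Therefore $V\le U$ on $(-\infty,u)$, strictly wherever $U>0$. This contradicts $\mathbb E\bar V\ge\mathbb E\bar U$.

The last assertion follows from
$$\mathsf c(V)=\frac1{\mathbb E\bar V},\qquad\frac{\mathsf b(V)}{1-\mathsf b(V)}=\frac{\mathbb E[(V-1)\mathbb I(N>u)]}{\mathbb E\bar V}.\qquad∎$$

If $\lambda'>\lambda$, then $\mathbb E\bar U_{\lambda'}<\mathbb E\bar U_\lambda$, so the lemma forces $\mathsf r(U_{\lambda'})<\mathsf r(U_\lambda)$. Both $\mathsf r(U_\lambda)$ and $\mathsf b(U_\lambda)$ are continuous in $\lambda$ by dominated convergence.

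As $\lambda\downarrow0$, we have $\bar U_\lambda\to1$, so $\mathsf r\to1$. As $\lambda\to\infty$, we have $\bar U_\lambda\to\mathbb I_{[u,\infty)}$, so $\mathsf r\to a^2/a=a$, while $\mathsf b\to1$. Thus $B_n$ is well defined, and it is continuous and nonincreasing in $\rho$.

### A.3 Proof of Theorem 1

**Step 1: a random tolerance.** We treat the tolerance as an extra parameter, a device used in ABC by Bortot, Coles and Sisson (2007). Let $\nu$ be the law of $(\theta,\varepsilon R)$, with $\theta\sim\pi$ independent of $R$. Put
$$L(\theta,r)=\mathbb P(\Delta(\theta,\omega)\le r),\qquad S_h=\{(\theta,r):h(\theta)\le r\}.$$
Since $\min\{K_\varepsilon(x),K_\varepsilon(y)\}=\mathbb P(\varepsilon R\ge\max(x,y))$, Fubini's theorem gives
$$Z_h=\int_{S_h}L\,d\nu,\qquad A(h)Z_h=\int_{S_h}L^2\,d\nu,\qquad\nu(S_h)=\int\pi K_\varepsilon(h).\tag{4}$$

Write $S=S_{Q_a}$. Then $\{L>a\}\subset S\subset\{L\ge a\}$. Every $h$ of level $a$ has $S_h\supset S$ up to a null set, so $\mathrm{Loss}(h)\le\mathrm{Loss}(Q_a)$.

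The hypothesis $A(h_0)\ge\rho>a$ implies $\nu(L>a)>0$. Since $L\le a<\rho$ outside $S$,
$$\int_SL(L-\rho)\,d\nu\ge\int_{S_{h_0}}L(L-\rho)\,d\nu\ge0.$$
Hence $A(Q_a)\ge\rho$.

**Step 2: concavity.** Let $T_t=\{L\ge\Phi(-t)\}$ and $V(t)=\nu(T_t)$. For $\xi=(\theta,r)$, the set $E_\xi=\{\omega:\Delta(\theta,\omega)\le r\}$ is convex. Joint convexity also gives
$$(1-s)E_{\xi_0}+sE_{\xi_1}\subset E_{(1-s)\xi_0+s\xi_1}.$$
By Ehrhard's inequality,
$$(1-s)T_{t_0}+sT_{t_1}\subset T_{(1-s)t_0+st_1}.$$
In particular, each $T_t$ is convex. Prékopa's inequality, applied on the slice $r=\varepsilon$ if $R\equiv1$, shows that $V$ is log-concave. For a uniform prior and kernel, intersect these slices with the support of the prior. Brunn–Minkowski then shows that $V$ is $p$-concave.

**Step 3: comparison.** Since $\nu(L>a)>0$, the function $V$ is positive somewhere to the left of $u$. By concavity it is continuous at $u$. Thus $\nu(L=a)=0$, and $S=\{L\ge a\}$ up to a null set.

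The variable $\Phi(-N)$ is uniform on $(0,1)$, so for $k=1,2$,
$$\int_SL^k\,d\nu=\int_0^1ky^{k-1}\nu\{L\ge\max(y,a)\}\,dy=\mathbb E[k\Phi(-N)^{k-1}\bar V(N)].$$
Similarly $Z_0=\mathbb EV(N)$. Together with (4), this gives
$$A(Q_a)=\mathsf r(V),\qquad\mathrm{Loss}(Q_a)=\mathsf b(V),\qquad\nu(S)/Z_{Q_a}=\mathsf c(V).\tag{5}$$
Lemma 1, applied to $V/V(u)$, proves (i) and shows that $\mathsf c(V)\le C_n(a,\rho)$.

With the proposal in (ii), the chain is an independence sampler on $(\theta,\omega)$. Its target-to-proposal density ratio is $\mathsf c(V)W_\theta/K_\varepsilon(Q_a(\theta))\le\mathsf c(V)$. The transition kernel therefore dominates $1/\mathsf c(V)$ times the target, so the gap is at least $1/\mathsf c(V)$. Each iteration uses at most one simulation. Finally, $\mathbb E\bar U_\lambda\ge a$ gives $C_n\le1/a$. This proves (ii).

**Step 4: sharpness.** Choose $\lambda'$ with $\mathsf r(U_{\lambda'})>\rho$, and choose $M>u$. Let $\omega$ be scalar and $\Delta=(\psi(\theta)+\omega)_+$, with the following choices.

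- For $n=\infty$, take $\psi(\theta)=\theta\in\mathbb R$ and $\pi(\theta)\propto e^{\lambda'\theta}\mathbb I(\theta\le M)$.
- For $n=p$, take $\psi(\theta)=\|\theta\|_2+u-p/\lambda'$ and $\pi$ uniform on $\{\psi\le M\}$.

In both cases the assumptions hold, $Q_a=(\psi-u)_+$, and the prior mass of $\{\psi\le t\}$ is proportional to $V_M(t)=U_{\lambda'}(\min(t,M))$.

As $\varepsilon\downarrow0$, we have $K_\varepsilon(x)\to\mathbb I(x\le0)$. The unscreened weight tends to $\mathbb I(\psi+\omega\le0)$, whose mean is $\Phi(-\psi)$. The screened weight tends to the same indicator multiplied by $\mathbb I(\psi\le u)$. Bounded convergence and the calculation in Step 3 give
$$A(Q_a)\to\mathsf r(V_M)=\mathsf r(U_{\lambda'})>\rho,\qquad D_{L_1}\to2\,\mathsf b(V_M).$$
Let $M\to\infty$. Then let $\lambda'$ increase to the solution of $\mathsf r(U_\lambda)=\rho$, or to infinity if $\rho\le a$. This proves (iii). ∎

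### A.4 Proof of Corollary 1

Take $n=\infty$, and abbreviate $\mathsf r=\mathsf r(U_\lambda)$ and $\mathsf b=\mathsf b(U_\lambda)$. Exponential tilting gives
$$\frac{\mathbb E[2\Phi(-N)U_\lambda(N)]}{\mathbb EU_\lambda(N)}=\mathbb E[2\Phi(-N-\lambda)]=2\Phi(-\lambda/\sqrt2).$$
Split $U_\lambda$ as $\bar U_\lambda+(U_\lambda-\bar U_\lambda)$. The second part is nonnegative and is supported where $2\Phi(-t)\le2a$. Since $a<\mathsf r$,
$$\mathsf r(1-\mathsf b)\le2\Phi(-\lambda/\sqrt2)\le\mathsf r(1-\mathsf b)+2a\mathsf b\le2\mathsf r.\tag{6}$$

(i) Take $\lambda=\sqrt2z_{(1-\delta)\rho/2}$. By (1) and (2), $\mathsf b\le\Phi(\lambda-u)\le\delta$. The first inequality in (6) then gives $\mathsf r\le\rho$. Hence $B_\infty(a,\rho)\le B_\infty(a,\mathsf r)=\mathsf b\le\delta$.

(ii) Put $x=2\sqrt{\log(1/\rho)}-\sqrt{2\log(1/a)}$. If $a\ge\rho$, then $B_\infty=1$, and $x\to\infty$ uniformly in such $a$.

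Suppose that $a<\rho$, and let $\lambda$ solve $\mathsf r=\rho$. Since $z_y=\sqrt{2\log(1/y)}+o(1)$ as $y\to0$, we have
$$\sqrt2z_{c\rho}-u=x+o(1)$$
for each fixed $c>0$, uniformly in $a<\rho$. By (6), $\lambda\ge\sqrt2z_\rho$. Also $ae^{\lambda u-\lambda^2/2}\le ae^{u^2/2}\le1/u$. Thus (1) gives $B_\infty\ge\Phi(x)-o(1)$.

Conversely, consider a sequence with $\rho\to0$ along which $\Phi(x)\to\beta<1$. For each $\delta\in(\beta,1)$, condition (2) eventually holds, so $\limsup B_\infty\le\beta$. The case $\beta=1$ is trivial. Every sequence has a subsequence along which $\Phi(x)$ converges, so the approximation is uniform.

(iii) Part (i) gives $B_\infty\to0$, and then (6) gives $\lambda\to\sqrt2z_{\rho/2}>0$. Integration by parts and Mills' ratio yield
$$B_\infty=\lambda e^{-\lambda^2/2}\int_u^\infty e^{\lambda t}\Phi(-t)\,dt\sim\frac{\lambda a}{u}e^{\lambda u-\lambda^2/2}.$$
Substituting $u\sim\sqrt{2\log(1/a)}$ in $\log(B_\infty/a)$ finishes the proof. ∎

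### A.5 Proof of Corollary 2

Fix $\theta$ and any real $v$. The function $g(x)=\inf\{r:\mathbb P(\Delta\le r)\ge\Phi(x)\}$ is nondecreasing, and it is convex by Ehrhard's inequality. The variable $g(N)$ has the law of $\Delta$.

Put $Y=(g(N)-g(-v))_+$ and $Y_0=(N+v)_+$. On $\{N>-v\}$, the ratio $Y/Y_0$ is nondecreasing in $N$. Chebyshev's association inequality, under the law tilted by $Y_0$, and then Cauchy–Schwarz give
$$\mathbb EY\;\mathbb EY_0^2\le\mathbb E[YY_0]\;\mathbb EY_0\le\|Y\|_2\|Y_0\|_2\,\mathbb EY_0.$$
This rearranges to $\mathbb EY\le\tau(v)\operatorname{sd}(Y)$.

The same argument applies to $Y=(N+v')_+$ with $v'<v$, and Cauchy–Schwarz is then strict. Thus $\tau$ is strictly increasing. It is continuous, with limits $0$ and $\infty$, so $\tau(v)=z$ has a unique solution.

For this $v$, note that $Y$ is a 1-Lipschitz function of $g(N)$, so $\operatorname{sd}(Y)\le s(\theta)$. Therefore $m(\theta)-g(-v)\le\mathbb EY\le z\,s(\theta)$. Hence $h(\theta)\le g(-v)$, and $h$ has level $\Phi(-v)$. Theorem 1 gives the upper bound on the error.

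For sharpness, use Step 4 of A.3 with $a=\Phi(-v)$. There $h=s\,\{\tau(\psi)-z\}$, so $K_\varepsilon(h)\to\mathbb I(\psi\le v)$. The limits in that step are therefore unchanged. ∎

### A.6 Proofs of Theorem 2 and Corollary 3

If $\|\theta\|/\varepsilon\to1$ and $s$ is fixed, then
$$\|\theta+s\omega\|-\|\theta\|=\frac{2s\langle\theta,\omega\rangle+s^2\|\omega\|^2}{\|\theta+s\omega\|+\|\theta\|}\ \Rightarrow\ sN+\frac{s^2\lambda}2.\tag{7}$$
Let $X$ be uniform on the centred ball $\mathbb B$ of radius $\varepsilon$, and write $L(\theta)=L(\theta,\varepsilon)$. Then $L/\operatorname{vol}(\mathbb B)$ is the density of $X+\omega$. The ABC posterior is this law conditioned on the support of the prior, an event whose probability tends to one.

(i) The proposal also lies in that support with probability tending to one. The acceptance rate is therefore $\mathbb P(\|X+s\omega\|\le\varepsilon)+o(1)$, where $s^2=2+\sigma^2$. The case $\sigma=0$ gives $A(0)$. For $t\ge0$,
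$$\mathbb P(\varepsilon-\|X\|>t)=(1-\lambda t/p)_+^p\to e^{-\lambda t}.$$
Applying (7) conditionally on $X$, the rate tends to
$$\mathbb E\min\{1,e^{-\lambda sN-\lambda^2s^2/2}\}=2\Phi(-\lambda s/2).$$

(ii) By (7), $L(\theta)\to\Phi(-t)$ when $\|\theta\|=\varepsilon+t-\lambda/2$. The set $\{L\ge\Phi(-t)\}$ is convex and rotation invariant, so it is a ball of radius $\varepsilon+t-\lambda/2+o(1)$. Comparing its volume with that of $\mathbb B$ gives
$$\frac{V(t)}{Z_0}\to e^{\lambda t-\lambda^2/2}=\frac{U_\lambda(t)}{\mathbb EU_\lambda(N)}.$$
We have $Z_0=\mathbb EV(N)$, and $\bar V/Z_0\le V(u)/Z_0$ is uniformly bounded. Hence $\mathsf r(V)$, $\mathsf b(V)$ and $\mathsf c(V)$ converge to their values at $U_\lambda$. Now apply (5).

(iii) Fix $h$ and $q$. Let $G=\{\theta:h(\theta)\le\varepsilon,\ \pi(\theta)>0\}$, and write $\Pi$ for the prior measure. Put
$$J(\theta,\theta')=\min\{\pi(\theta)q(\theta'\mid\theta),\ \pi(\theta')q(\theta\mid\theta')\}.$$
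From $\theta\in G$, the chain simulates at $\theta'\in G$ with density $J(\theta,\theta')/\pi(\theta)$. It moves with probability
$$\alpha(\theta)=\pi(\theta)^{-1}\int_GJ(\theta,\theta')L(\theta')\,d\theta'.$$
By symmetry of $J$, the stationary number of simulations per iteration is
$$Z_h^{-1}\int_G\int_GL(\theta)J(\theta,\theta')\,d\theta'\,d\theta=Z_h^{-1}\int_G\alpha\,d\Pi.$$

As in Lee and Łatuszyński (2014), we test the gap on small sets of sticky states. The indicator of a set $G'\subset G$ has Rayleigh quotient at most $\sup_{G'}\alpha/\{1-\hat\pi_\varepsilon(G')\}$. Since $L>0$ and the posterior has no atoms, the gap is at most $\operatorname{ess\,inf}_G\alpha$. Therefore
$$\mathrm{Cost}(h,q)\ge\Pi(G)/Z_h.$$

Let $d=\int(L-a)_+\,d\Pi$. Then $Z_h-a\Pi(G)\le d$, with equality for $h=Q_a$. If $\mathrm{Loss}(h)\le\mathrm{Loss}(Q_a)$, then $Z_h\ge Z_{Q_a}$, and
$$\frac{\Pi(G)}{Z_h}\ge\frac1a\Big(1-\frac d{Z_h}\Big)\ge\frac1a\Big(1-\frac d{Z_{Q_a}}\Big)=\mathsf c(V).$$
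The independence sampler in A.3 attains this value. The infimum is thus $\mathsf c(V)$, which tends to $\mathsf c(U_\lambda)$. This proves Theorem 2.

For the upper bound in Corollary 3, choose $a$ to give equality in (2). Then $a=\rho^{2+o(1)}$. Theorem 1 with $h_0=0$ gives error at most $2\delta$ and cost at most $1/a$.

For the lower bound, take $\lambda=\sqrt2z_\rho$ in Theorem 2, so that $A(0)\to2\rho$. Choose $a$ so that $u=\lambda+x$, where $x$ is fixed and $\Phi(-x)>\delta$. By (1), $\mathsf b(U_\lambda)>\delta$ for small $\rho$.

For such $\rho$ and all large $p$, every $h$ with $D_{L_1}\le2\delta$ has $\mathrm{Loss}(h)\le\mathrm{Loss}(Q_a)$. By Theorem 2(iii), the supremum in Corollary 3 is at least
$$\mathsf c(U_\lambda)\ge e^{\lambda^2/2+\lambda x}=\rho^{-2+o(1)}.\qquad∎$$

### A.7 Proof of Proposition 2

For almost every $\theta$ with $h(\theta)>\varepsilon$, we have $L(\theta,\varepsilon)\le a$. If this probability is positive, write it as $\Phi(-t)$ with $t\ge u$. Isoperimetry and log-concavity of $\Phi$ give
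$$L(\theta,\varepsilon+\ell s)\ge\Phi(s-t)\ge L(\theta,\varepsilon)\,\Phi(s-u)/a.$$
The inequality between the outer terms is trivial if $L(\theta,\varepsilon)=0$. Where $h(\theta)\le\varepsilon$, use $L(\theta,\varepsilon+\ell s)\ge L(\theta,\varepsilon)$. Integrating against the prior yields
$$\frac{F(\varepsilon+\ell s)}{F(\varepsilon)}\ge1-\mathrm{Loss}(h)+\mathrm{Loss}(h)\,\frac{\Phi(s-u)}a,$$
which rearranges to the claim. ∎
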